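# How Much of the Network Must an Agent See? Sharp Limits for Value Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy control in networked cooperative multi-agent reinforcement learning (MARL). Value propagation (Qu et al., 2019) keeps rewards and policies local, but every agent's dual function still reads the actions of all $N$ agents. We determine how far this requirement can be reduced when the soft-optimal policy is a product, as the derivation of the method assumes.

If agents explore independently, some agent must see a $\gamma-o(1)$ fraction of the whole team, where $\gamma$ is the discount factor. Below this threshold, two three-state MDPs have identical objectives and no common near-optimal policy. Above it, with uniform exploration on any regular graph, the optimal policy is the unique minimizer. We also find the sharp thresholds for two relaxations. Correlated exploration lowers the fraction to $1-H_2(\frac{1-\gamma}{2})$, where $H_2$ is binary entropy. Uniform exploration with one dual term for every group of a given size lowers it to $1-\sqrt{1-\gamma^2}$.

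## 1 Introduction

In traffic control, sensor networks and power grids, many agents must learn to cooperate while each is in contact with only a few others. Qu et al. (2019) proposed *value propagation* for this setting. They apply softmax temporal consistency to a product policy, remove the double sampling problem with a dual function, and optimize the resulting objective by consensus. Their analysis concerns convergence to a stationary point from fixed off-policy data.

One part of the method remains global. Each agent holds a dual function $\rho_i(s,a)$ whose input is the *joint* action. The natural improvement is to give $\rho_i$ only the actions of agent $i$ and its neighbors.

There is good reason to expect this to work. A product soft-optimal policy means that $Q^*$ is additive across agents. An additive function is determined by one average for each action of each agent, so at $\gamma=0$ nobody needs to see anyone else's action.

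We show that the improvement is impossible for every fixed $\gamma>0$ once the network is large and sparse. The obstruction persists with infinite data, exact optimization, a fully observed state and a common reward.

**Contributions:** **[1]** To every class of dual functions and every behavior policy we attach a *critical discount factor*. Below it, the objective identifies the optimal policy in every MDP with a product optimum. Above it, the statistics that enter the objective need not determine any near-optimal policy (Theorem 1). **[2]** We compute this quantity asymptotically in three settings. If each dual term reads at most $k$ actions, the thresholds are as follows.

| Dual terms | Behavior policy | Threshold for $k/N$ | Result |
|---|---|---|---|
| one per neighborhood | best product policy | $\gamma$ | Theorem 2 |
| one per neighborhood | best correlated policy | $1-H_2(\frac{1-\gamma}{2})$ | Theorem 3 |
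| one per set of $k$ agents | uniform | $1-\sqrt{1-\gamma^2}$ | Theorem 4 |

Theorem 3 also gives the exact exponential number of parameters that a dual with arbitrary linear features needs.

## 2 Preliminaries

**Networked MDP.** There are $N\ge2$ agents on an undirected graph $\mathcal G$. The state space $\mathcal S$ is finite, the joint action space is $\mathcal A=\{-1,1\}^N$, and $\gamma\in(0,1)$. At $(s,a)$ the environment jointly draws rewards $r_1,\dots,r_N\in[0,1]$ and a next state $s'$. Write
$$r=\tfrac1N\textstyle\sum_i r_i,\qquad R(s,a)=\mathbb E[r\mid s,a],\qquad (PV)(s,a)=\mathbb E[V(s')\mid s,a].$$

**Softmax Temporal Consistency.** Fix $\lambda>0$. Let $V^\pi$ be the discounted value of $\pi$ when $\lambda$ times its entropy is added to each reward. For $h:\mathcal A\to\mathbb R$ put $\operatorname{lse}h=\lambda\ln\sum_a e^{h(a)/\lambda}$. This map is 1-Lipschitz in the sup norm. With $\tau=\lambda N\ln2$,
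$$\max h\le\operatorname{lse}h\le\max h+\tau,\qquad \operatorname{lse}0=\tau. \tag{1}$$

**Proposition 1** (Nachum et al., 2017). *The equations $Q=R+\gamma PV$ and $V(s)=\operatorname{lse}Q(s,\cdot)$ have a unique solution $(Q^*,V^*)$. It satisfies $V^*=\max_\pi V^\pi$, and the maximum is attained by $\pi^*=\exp((Q^*-V^*)/\lambda)$.*

We call $g(a)=w_0+\langle w,a\rangle$ *additive*. Its sup norm is $|w_0|+\|w\|_1$. For $u\in\mathcal A$ we write $x_u(a)=\langle u,a\rangle/N$.

## 3 Value Propagation with a Restricted Dual

### 3.1 The primal-dual objective

Data are generated by $s\sim d$ and $a\sim\mu_s$. Here $d$ has full support, and the behavior policy $\mu_s$ is known and fixed in advance. For a value function $V$ and a positive product policy $\pi$, let $\delta=r+\gamma V(s')-\lambda\ln\pi(s,a)$. Following Dai et al. (2018), value propagation solves
$$\min_{V,\pi}\max_\rho\ L_\eta(V,\pi,\rho),\qquad L_\eta=\mathbb E(\delta-V(s))^2-\eta\,\mathbb E(\delta-\rho(s,a))^2, \tag{2}$$
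where $\eta\in[0,1]$. The choice $\eta=1$ removes the double sampling bias. To each pair $(V,\pi)$ we associate
$$Q=V+\lambda\ln\pi,\qquad e=R+\gamma PV-Q .$$
The function $Q(s,\cdot)$ is additive, and $V=\operatorname{lse}Q$.

### 3.2 Local formulation

A *dual class* is a linear space $\mathcal F$ of functions on $\mathcal A$ that contains the additive functions. We restrict (2) by requiring $\rho(s,\cdot)\in\mathcal F$ for all $s$, and set $\hat L_{\mathcal F}=\max_\rho L_1$.

In the decentralized objective of Qu et al., the dual enters as $\frac1N\sum_i\rho_i$. Let $J_i$ consist of agent $i$ and its neighbors. If $\rho_i$ may be any function of $(s,a_{J_i})$, the dual class is
$$\mathcal F_{\mathcal G}=\Big\{\sum_{i=1}^N\nu_i(a_{J_i})\Big\}.$$
This includes neural networks $\nu_i$ of any size.

We also consider the class $\mathcal F_k$ of all sums of functions of at most $k$ actions. Equivalently, $\mathcal F_k$ consists of the polynomials of degree at most $k$.

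### 3.3 The critical discount factor

For a distribution $\mu$ on $\mathcal A$, define
$$\|h\|_{\mathcal F,\mu}=\sup\{\mathbb E_\mu[\nu h]:\ \nu\in\mathcal F,\ \mathbb E_\mu|\nu|\le1\},$$
$$\Gamma(\mathcal F,\mu)=\min\{\|g\|_{\mathcal F,\mu}:\ g\text{ additive},\ \|g\|_\infty=1\}.$$

The dual detects at least a fraction $\Gamma$ of any additive error in $Q$. The same error also enters through the next state, with weight at most $\gamma$. Theorem 1 says that comparing these two numbers decides whether the two contributions can cancel.

## 4 Theoretical Result

We grant throughout the assumption under which multi-agent temporal consistency was derived.

**Assumption 1.** The policy $\pi^*$ is a product over agents. Equivalently, $Q^*(s,\cdot)$ is additive for every $s$.

**Theorem 1.** *Let $\mathcal F$ be a dual class and let $\xi>0$.*

*(i) Suppose $\gamma\le\Gamma(\mathcal F,\mu_s)-\xi$ for all $s$. In every MDP satisfying Assumption 1, $(V^*,\pi^*)$ is the unique minimizer of $\hat L_{\mathcal F}$. Every pair $(V,\pi)$ satisfies*
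$$\|Q-Q^*\|_\infty\le\xi^{-1}\max_s\|e(s,\cdot)\|_{\mathcal F,\mu_s}.$$

*(ii) Suppose $\mathcal S=\{-1,0,1\}$, $\gamma\ge\Gamma(\mathcal F,\mu_s)+\xi$ for all $s$, and $\lambda N\le\xi^2/100$. Then there are two MDPs $M_+,M_-$ satisfying Assumption 1, in which all agents receive the same reward $r\in\{0,1\}$, such that:*

- *(a) They share one transition kernel, whose entries are all at least $\xi/8$.*
- *(b) For every $s$, every $\nu\in\mathcal F$ and every function $F$, the quantity $\mathbb E[\nu(a)F(r,s')\mid s]$ is the same in both.*
- *(c) For every $\eta\in[0,1]$, the restricted objective $L_\eta$ is the same function in both.*
- *(d) For every policy $\pi$, product or not, the average of $V^*(0)-V^\pi(0)$ over the two MDPs is at least $\xi^2/100$.*

Our main result evaluates $\Gamma$ on a network.

**Theorem 2.** *Let $k=\max_i|J_i|$. For every product distribution $\mu$ and every $\epsilon\in(0,\frac12]$,*
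$$\Gamma(\mathcal F_{\mathcal G},\mu)\le\frac{k}{(1-\epsilon)N}+\frac{7\ln N}{\sqrt{\epsilon N}}. \tag{3}$$
*If $\mu$ is uniform, then $\Gamma(\mathcal F_{\mathcal G},\mu)\ge(N+1)^{-1/2}$. If in addition $\mathcal G$ is regular, then*
$$\frac kN\le\Gamma(\mathcal F_{\mathcal G},\mu)\le\frac kN+O\Big(\big(N^{-1}\ln^2N\big)^{1/3}\Big).$$

**Remarks:**

**(1)** Suppose $k\le\kappa N$ for a constant $\kappa<\gamma$. For large $N$, Theorem 1(ii) applies with $\xi=(\gamma-\kappa)/2$ to every graph and every product behavior policy. On bounded-degree graphs with uniform exploration, the critical discount factor is $N^{-1/2}$ up to a logarithmic factor.

**(2)** By (b) and the Markov property, each agent's entire stream $(s_t,a_{J_i,t},r_t)_{t\ge0}$ has the same law in $M_+$ and $M_-$. Hence any learner given these $N$ laws, or independent samples from them, has expected loss at least $\xi^2/100$ in one of the two MDPs. Agents can escape by relaying actions sample by sample, which enlarges the sets $J_i$. The proof of (3) allows arbitrary sets $J_i\ni i$.

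**(3)** The condition on $\lambda$ only fixes a scale. For any $\lambda>0$, multiplying rewards and temperature by a common factor gives (ii) with rewards in $\{0,R_{\max}\}$ and loss $R_{\max}\xi^2/100$, where $R_{\max}=\max\{1,100\lambda N/\xi^2\}$.

**(4)** The positive statements concern global minimizers of the population objective. We do not claim polynomial time or sample complexity for them. The negative statements concern a fixed behavior policy, as does the analysis of Qu et al.

One might suspect that $M_+$ and $M_-$ are hard only because they differ on very rare actions. In fact they can be chosen so that the unrestricted objective is well conditioned.

**Proposition 2.** *In Theorem 1(ii), suppose that each $\mu_s$ is uniform, $\mathcal F\subseteq\mathcal F_{N-1}$, and $\gamma\ge\Gamma(\mathcal F,\mu_s)+2\xi$. Then $M_\pm$ can be chosen so that, in both, every pair $(V,\pi)$ satisfies*
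$$\|Q-Q^*\|_\infty^2\le\frac{4(N+1)}{\xi^2(1-\gamma)^2\min_s d(s)}\,\hat L_{\mathcal F_N}(V,\pi).$$

We next allow correlated exploration and arbitrary dual features. Put $I(\theta)=1-H_2(\frac{1-\theta}2)$, with $H_2$ measured in bits.

**Theorem 3.** *Fix $\theta\in(0,1)$.*

*(i) For every dual class $\mathcal F$ and every distribution $\mu$,*
$$\Gamma(\mathcal F,\mu)\le\theta+2\dim(\mathcal F)\,2^{-NI(\theta)}.$$

*(ii) Fix $\kappa>I(\theta)$. For all large $N$ and every set $J$ of at least $\kappa N$ agents, there is a distribution $\mu$ such that $\Gamma(\mathcal F,\mu)\ge\theta$ whenever $\mathcal F$ contains all functions of $a_J$.*

Since $\dim\mathcal F_{\mathcal G}\le N2^k$, the threshold under the best behavior policy is $k/N=I(\gamma)$. The class in (ii) can have dimension at most $2^{|J|}+N$. Thus $2^{(I(\gamma)+o(1))N}$ linear dual features per state are necessary and sufficient. Value propagation sends its dual parameters along every edge, so with a linear dual this is also the size of its messages.

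Finally, we allow one dual term for each of the $\binom Nk$ groups.

**Theorem 4.** *If $\mu$ is uniform and $k/N\to\kappa\in(0,1)$, then $\Gamma(\mathcal F_k,\mu)\to\sqrt{\kappa(2-\kappa)}$.*

So the dual needs interactions of order $(1-\sqrt{1-\gamma^2}+o(1))N$, even though $Q^*$ has order one.

## 5 Related work

The decentralized actor-critic method of Zhang et al. (2018) also uses a critic of the joint action. Local critics are justified when rewards and transitions are themselves local (Qu, Wierman and Li, 2020). Assumption 1 constrains only the optimum. It amounts to exact realizability by the value decomposition of Sunehag et al. (2018).

For that class, Wang et al. (2021) give a two-agent example in which fitted Q-iteration diverges for $\gamma>4/5$. Their result concerns one iteration scheme, whereas Theorem 1(ii) applies to every method that uses the same statistics. Tkachuk et al. (2023) obtain efficient algorithms with a simulator when the Q-functions of *all* policies are realizable.

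The closest lower bounds come from single-agent offline learning. Amortila et al. (2020) and Zanette (2021) show that bootstrapping can cancel a direction in feature space, and our construction uses this idea. In their examples, the decisive states or actions are missing from the data. Perdomo et al. (2022) show that linear moment estimators fail whenever the least-squares temporal difference matrix is singular. Zanette and Wainwright (2022) develop upper bounds for general test function spaces. Theorem 1(i) is a sup-norm argument of the kind used by Tsitsiklis and Van Roy (1996). To our knowledge, its matching converse for control and the three thresholds are new.

The proof of Theorem 2 combines the Efron–Stein (1981) decomposition with a branching argument in the style of Kleitman and Winston (1982). Theorem 3 adapts Zanette's spherical caps to the cube, and its exponent is the classical covering-code exponent. The lower estimate in Theorem 4 is the standard Krawtchouk argument behind the covering radius bound of Tietäväinen (1990). Bazzi (2017) studies the converse of that bound at small degree.

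## 6 Examples

The mechanism is already visible with three agents and uniform exploration. We have
$$\tfrac23\operatorname{Maj}(a)=\tfrac13(a_1+a_2+a_3)-\tfrac13a_1a_2a_3 .$$
No function of two actions can distinguish the left side, of sup norm $2/3$, from the additive part, of sup norm $1$. Hence $\Gamma(\mathcal F_2,\mu)\le2/3$, and pairwise views fail for $\gamma>2/3$.

At the two discount factors used by Qu et al., the limiting thresholds for $k/N$ are:

| $\gamma$ | Theorem 2 | Theorem 3 | Theorem 4 |
|---|---|---|---|
| 0.90 | 0.900 | 0.714 | 0.564 |
| 0.95 | 0.950 | 0.831 | 0.688 |

## Appendix A. Details on the Restricted Dual

We write $h\perp\mathcal F$ when $\mathbb E_\mu[\nu h]=0$ for all $\nu\in\mathcal F$. The distribution $\mu$ will be clear from context.

### A.1 Two dual formulas

**Lemma 1.** *Let $\operatorname{proj}_s$ be the orthogonal projection onto $\mathcal F$ in $L^2(\mu_s)$. Then*
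$$\hat L_{\mathcal F}(V,\pi)=\sum_s d(s)\,\|\operatorname{proj}_s e(s,\cdot)\|_2^2.$$

*Proof.* Put $\nu=\rho-V$. At each state, $\nu$ ranges over $\mathcal F$. We have $(\delta-V)^2-(\delta-\rho)^2=2\nu(\delta-V)-\nu^2$ and $\mathbb E[\delta-V\mid s,a]=e(s,a)$. Thus $L_1=\mathbb E[2\nu e-\nu^2]$, which is maximized by the projection. ∎

**Lemma 2.** $\|g\|_{\mathcal F,\mu}=\min\{\|f\|_\infty:\ g-f\perp\mathcal F\}$.

*Proof.* If $g-f\perp\mathcal F$, then $\mathbb E_\mu[\nu g]=\mathbb E_\mu[\nu f]\le\|f\|_\infty\mathbb E_\mu|\nu|$ for $\nu\in\mathcal F$. Conversely, the Hahn–Banach theorem extends $\nu\mapsto\mathbb E_\mu[\nu g]$ from $\mathcal F$ to $L^1(\mu)$ with the same norm. Let $f$ represent this extension, and set $f=0$ off the support of $\mu$. ∎

### A.2 Overlapping neighborhoods

Let $\mu$ be a product distribution. Let $E_j$ average out $a_j$, and put $E_B=\prod_{j\in B}E_j$.

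We will need to correct all neighborhood marginals of a function at once. Inclusion–exclusion could cost a factor $2^N$. The next lemma pays a much smaller factor by slightly enlarging the neighborhoods.

**Lemma 3.** *Let $\epsilon\in(0,\frac12]$ and $K=(2N+1)^{(\ln N)/\epsilon}$. There are a family $\mathcal B$ of at most $K$ subsets of $[N]$ and a linear operator $\Pi$ with the following properties. Each $B\in\mathcal B$ satisfies $N-|B|\le k/(1-\epsilon)$, and every function $h$ satisfies*
$$h-\Pi h\perp\mathcal F_{\mathcal G},\qquad\|\Pi h\|_\infty\le K\max_{B\in\mathcal B}\|E_Bh\|_\infty .$$

*Proof.* We grow a binary tree whose nodes are pairs $(A,B)$ of disjoint sets, starting from $(\emptyset,\emptyset)$. Call an index $i$ *live* at $(A,B)$ if $A\subseteq J_i$. At each node, apply the first rule that fits:

1. If no index is live, discard the node.
2. If some $j\notin A\cup B$ lies in $J_i$ for at most a $1-\epsilon$ fraction of the live indices, choose one such $j$. Create the children $(A\cup\{j\},B)$ and $(A,B\cup\{j\})$.
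3. Otherwise keep the node as a leaf.

Each addition to $A$ multiplies the number of live indices by at most $1-\epsilon$. Every leaf therefore has $|A|\le(\ln N)/\epsilon$. Distinct leaves have distinct sets $A$, as is seen at the node where their paths split. Hence
$$\sum_{\text{leaves}}2^{|A|}\le\sum_{j\le(\ln N)/\epsilon}(2N)^j\le K. \tag{4}$$

At a leaf, each $j\notin B$ lies in $J_i$ for more than a $1-\epsilon$ fraction of the live indices. Double counting gives $(1-\epsilon)(N-|B|)\le k$. Let $\mathcal B$ consist of the sets $B$ at the leaves, and define
$$\Pi=\sum_{\text{leaves }(A,B)}\ \Big(\prod_{j\in A}(\mathrm{Id}-E_j)\Big)E_B .$$
Each factor $\mathrm{Id}-E_j$ at most doubles the sup norm, so (4) gives the norm bound.

For $T\subseteq[N]$ let $\Pi_T=\prod_{j\in T}(\mathrm{Id}-E_j)\prod_{j\notin T}E_j$. These operators sum to the identity. The term of $\Pi$ at a leaf $(A,B)$ is the sum of $\Pi_T$ over all $T$ with $A\subseteq T$ and $T\cap B=\emptyset$.

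These families of sets $T$ are disjoint for distinct leaves. They cover every $T\subseteq J_i$, because $i$ stays live along the path determined by $T$.

If $\nu$ depends only on $a_{J_i}$, then $\Pi_T\nu=0$ unless $T\subseteq J_i$. It follows that $\Pi\nu=\nu$. The operators $E_j$ commute and are self-adjoint under $\mu$, so $\Pi$ is self-adjoint. Therefore $\mathbb E_\mu[\nu\,\Pi h]=\mathbb E_\mu[\nu h]$. ∎

## Appendix B. Proofs of the Thresholds

### B.1 Proof of Theorem 1

**Part (i).** Put $\Delta=Q-Q^*$ and $D=V-V^*$. Then $\Delta(s,\cdot)$ is additive, $\|D\|_\infty\le\|\Delta\|_\infty$, and
$$e=\gamma PD-\Delta. \tag{5}$$
Choose $s$ with $\|\Delta(s,\cdot)\|_\infty=\|\Delta\|_\infty$. The seminorm $\|\cdot\|_{\mathcal F,\mu_s}$ is at most the sup norm, so
$$(\gamma+\xi)\|\Delta\|_\infty\le\|\Delta(s,\cdot)\|_{\mathcal F,\mu_s}\le\|e(s,\cdot)\|_{\mathcal F,\mu_s}+\gamma\|\Delta\|_\infty .$$
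This proves the inequality.

By Lemma 1, $\hat L_{\mathcal F}$ is nonnegative and vanishes at $(V^*,\pi^*)$. At any of its zeros, $e(s,\cdot)\perp\mathcal F$ for all $s$. The inequality then gives $Q=Q^*$.

**Part (ii).** *Step 1: the hidden direction.* For each $s$, take an additive $g_s$ attaining $\Gamma(\mathcal F,\mu_s)$, with its sign chosen so that $\max g_s=1$. Lemma 2 gives $f_s$ with
$$\|f_s\|_\infty\le\gamma-\xi,\qquad g_s-f_s\perp\mathcal F\ \text{ under }\mu_s. \tag{6}$$
In particular $\xi<1$. Constants lie in $\mathcal F$, so $\min g_s\le\mathbb E_{\mu_s}g_s=\mathbb E_{\mu_s}f_s\le1-\xi$.

*Step 2: values.* Put $b=\xi/24$, so that $\tau\le b\xi$. Let $c_0=c_1=1$ and $c_{-1}=-1$. For $\sigma=\pm1$ define
$$h_\sigma(s,a)=b\,(|s|+\sigma c_s)\,g_s(a).$$
Define $m$ and $v$ by $\operatorname{lse}h_\sigma(s,\cdot)=m(s)+\sigma v(s)$. At $s=\pm1$, one of the two functions $h_\sigma(s,\cdot)$ is $0$ and the other is $2bg_s$. From (1) and the Lipschitz property,
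$$0\le m(s)\le b+\tau,\qquad|v(s)|\le b,\qquad v(1)\ge b-\tfrac\tau2,\qquad v(-1)\le-b+\tfrac\tau2 .$$
Set
$$Q_\sigma=\frac1{2(1-\gamma)}-m+h_\sigma,\qquad V_\sigma=\operatorname{lse}Q_\sigma=\frac1{2(1-\gamma)}+\sigma v .$$

*Step 3: transitions.* From $(s,a)$, move to the states $0,1,-1$ with probabilities $\xi/8$, $p$ and $1-\xi/8-p$, where $p\in[\xi/8,1-\xi/4]$. At the largest $p$,
$$Pv\ge(1-\tfrac\xi4)(b-\tfrac\tau2)-\tfrac\xi4b\ge b(1-\xi).$$
Symmetrically, $Pv\le-b(1-\xi)$ at the smallest $p$. By (6), $|f_s|/\gamma\le1-\xi$. We can therefore choose $p=p(s,a)$ so that
$$\gamma(Pv)(s,a)=b\,c_sf_s(a). \tag{7}$$
This kernel does not depend on $\sigma$, which proves (a).

*Step 4: rewards.* Let $R_0=\frac12-m(s)+b|s|g_s$ and $z=b\,c_s(g_s-f_s)$. Then $R_0\in[\frac38,\frac58]$ and $|z|\le2b$. Define $M_\sigma$ by
$$\Pr(r=1,s'\mid s,a)=P(s'\mid s,a)\,R_0(s,a)+\sigma z(s,a)/3,$$
$$\Pr(r=0,s'\mid s,a)=P(s'\mid s,a)\,(1-R_0(s,a))-\sigma z(s,a)/3 .$$
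The first term in each line is at least $3\xi/64$, while $|z|/3\le\xi/36$. So this is a probability law. Its transition kernel is $P$ and its mean reward is $R_0+\sigma z$.

By (7), $R_0+\sigma z=Q_\sigma-\gamma PV_\sigma$. Proposition 1 now shows that $Q_\sigma$ is the optimal Q-function of $M_\sigma$. It is additive, so Assumption 1 holds.

*Step 5: indistinguishability.* Statement (b) follows because $z(s,\cdot)\perp\mathcal F$.

For (c), expand the squares in (2). The terms without $r$ have equal expectations by (a). For fixed $(s,r,s')$, each term containing $r$ is a function of $a$ that lies in $\mathcal F$. Indeed, constants, $\ln\pi(s,\cdot)$ and $\rho(s,\cdot)$ all lie in $\mathcal F$. These terms have equal expectations by (b).

*Step 6: loss.* In $M_\sigma$ we have $V^*(0)\ge\max_aQ_\sigma(0,a)$ and $V^\pi(0)\le\mathbb E_{a\sim\pi(0,\cdot)}Q_\sigma(0,a)+\tau$. Hence
$$V^*(0)-V^\pi(0)\ge b\max(\sigma g_0)-\sigma b\,\mathbb E_{\pi(0,\cdot)}g_0-\tau .$$
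Averaging over $\sigma$ cancels the middle term and leaves
$$\tfrac b2(\max g_0-\min g_0)-\tau\ge\frac{\xi^2}{48}-\frac{\xi^2}{100}\ge\frac{\xi^2}{100}.$$
This proves (d). ∎

If deterministic rewards are required, replace $r$ by its conditional mean given $(s,a)$. Statements (a) and (d) are unchanged. Statement (c) still holds for $\eta=1$, since $L_1=\mathbb E[2\nu e-\nu^2]$.

### B.2 Proof of Proposition 2

Let $\chi(a)=\prod_ja_j$, so that $\chi\perp\mathcal F$. Lemma 2 now gives $\|f_s\|_\infty\le\gamma-2\xi$. Add $\pm\xi\chi$ to $f_s$, choosing the sign so that afterwards $|\mathbb E[f_s\chi]|\ge\xi$. Condition (6) still holds, and we run the same construction.

Take any $(V,\pi)$, with $\Delta$ and $D$ as in (5). Both $PD$ and $Pv$ are affine in $p$, and $v(1)>v(-1)$. By (7), there is a number $\zeta_s$ such that
$$\gamma(PD)(s,\cdot)=\gamma\,\mathbb E_a[(PD)(s,a)]+\zeta_s(f_s-\mathbb Ef_s).$$

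Multiply (5) by $\chi$ and take the expectation over $a$. Since $\Delta(s,\cdot)$ is additive, this gives $\xi|\zeta_s|\le\|e(s,\cdot)\|_2$. It follows that the additive function
$$\Delta(s,\cdot)-\gamma\,\mathbb E_a[(PD)(s,a)]=\zeta_s(f_s-\mathbb Ef_s)-e(s,\cdot)$$
has $L^2$ norm at most $2\|e(s,\cdot)\|_2/\xi$.

By Cauchy–Schwarz, the sup norm of an additive function is at most $\sqrt{N+1}$ times its $L^2$ norm. Using $\|D\|_\infty\le\|\Delta\|_\infty$, we obtain
$$(1-\gamma)\|\Delta\|_\infty\le\frac{2\sqrt{N+1}}{\xi}\max_s\|e(s,\cdot)\|_2 .$$
Finally, $\hat L_{\mathcal F_N}=\sum_sd(s)\|e(s,\cdot)\|_2^2$ by Lemma 1. ∎

### B.3 Proof of Theorem 2

*Upper bound.* Take $K,\mathcal B,\Pi$ from Lemma 3 and put $t=3\ln N/\sqrt{\epsilon N}$. For $N\ge2$ and $\epsilon\le\frac12$ we have $\ln(2KN)\le4(\ln N)^2/\epsilon$. Therefore
$$2Ke^{-t^2N/2}\le1/N. \tag{8}$$

Let $\bar a_j=\mathbb E_\mu a_j$. Apply Hoeffding's inequality to a uniformly random $u$ and take a union bound over $\mathcal B$. By (8), some $u\in\mathcal A$ satisfies $|\sum_{j\in B}u_j\bar a_j|\le tN$ for all $B\in\mathcal B$. Fix this $u$.

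Put $\theta=\frac{k}{(1-\epsilon)N}+2t$. Let $\tilde x$ be $x_u$ clipped to $[-\theta,\theta]$, and let $h=x_u-\tilde x$. Then $|h|\le\mathbf 1\{|x_u|>\theta\}$. For every $B\in\mathcal B$,
$$|x_u(a)|\le\frac{N-|B|}N+t+\frac1N\Big|\sum_{j\in B}u_j(a_j-\bar a_j)\Big| .$$
So $h(a)\ne0$ requires the last term to exceed $t$, whatever the actions outside $B$ are. Hoeffding's inequality gives $\|E_Bh\|_\infty\le2e^{-t^2N/2}$.

By Lemma 3 and (8), $\|\Pi h\|_\infty\le1/N$. The function $f=\tilde x+\Pi h$ satisfies $x_u-f=h-\Pi h\perp\mathcal F_{\mathcal G}$. Lemma 2 yields $\Gamma\le\theta+1/N$, which implies (3). Taking $\epsilon=(N^{-1}\ln^2N)^{1/3}$ for large $N$ gives the asymptotic form.

*Lower bounds.* Let $\mu$ be uniform. Let $g=w_0+\langle w,a\rangle$ have sup norm $1$. We may assume $w_0\ge0$. Choose $u\in\mathcal A$ with $u_jw_j=|w_j|$.

The test function $\nu=1+\langle u,a\rangle$ has $\mathbb E[\nu g]=1$ and $\mathbb E|\nu|\le\sqrt{N+1}$. This gives the first bound.

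If $\mathcal G$ is regular, each agent belongs to exactly $k$ of the sets $J_i$. Hence some $i$ has $\sum_{j\in J_i}|w_j|\ge\frac kN\|w\|_1$. The test function $\nu=2^k\mathbf 1\{a_{J_i}=u_{J_i}\}$ has $\mathbb E|\nu|=1$ and
$$\mathbb E[\nu g]=w_0+\sum_{j\in J_i}|w_j|\ge k/N. \qquad∎$$

### B.4 Proof of Theorem 3

We use the standard binomial estimates. For uniform $u$ and fixed $a$, the probability $\Pr(x_u(a)\ge\theta)$ is at most $2^{-NI(\theta)}$ and at least $2^{-NI(\theta)-o(N)}$. The same holds with the roles of $u$ and $a$ exchanged.

**Part (i).** View $\mathcal F$ as a subspace of $L^1(\mu)$. By Auerbach's lemma, it has a basis of unit vectors $\nu_j$ in which every vector of norm at most $1$ has all coefficients in $[-1,1]$.

Put $W=\sum_j|\nu_j|$. Then $\mathbb E_\mu W\le\dim\mathcal F$, and every $\nu\in\mathcal F$ with $\mathbb E_\mu|\nu|\le1$ satisfies $|\nu|\le W$ on the support of $\mu$. Consequently
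$$\Gamma\le\|x_u\|_{\mathcal F,\mu}\le\theta+\mathbb E_\mu\big[W\,\mathbf 1\{|x_u|>\theta\}\big].$$
Averaging over uniform $u$ proves the claim.

**Part (ii).** Choose $\epsilon>0$ with $\theta+\epsilon<1$ and $I(\theta+\epsilon)<\kappa$. Let $C_u=\{a:x_u(a)\ge\theta+\epsilon\}$. The number $n=2^{|J|-N}|C_u|$ does not depend on $u$ and grows exponentially in $N$.

For each $y\in\{-1,1\}^J$, independently draw a uniform extension $a^y\in\mathcal A$. Put
$$Z_{u,j}=\sum_y\mathbf 1\{a^y\in C_u\}\,(u_ja^y_j-\theta).$$
By symmetry, the mean of $u_ja_j$ over $C_u$ equals the mean of $x_u$ over $C_u$. Hence $\mathbb EZ_{u,j}\ge n\epsilon$.

The summands are independent and lie in an interval of length $2$. Their total variance is at most $4n$. Bernstein's inequality gives $\Pr(Z_{u,j}\le0)\le e^{-n\epsilon^2/10}$. For large $N$ we can therefore fix the extensions so that all $N2^N$ numbers $Z_{u,j}$ are positive.

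Let $\mu$ be uniform on the points $a^y$. Given $g$ and $u$ as in the lower bounds of B.3, let $\nu$ be the indicator of $\{y:a^y\in C_u\}$, normalized to have mean $1$. This set is nonempty because $Z_{u,j}>0$. The function $\nu$ depends only on $a_J$, and $\mathbb E_\mu[\nu\,u_ja_j]\ge\theta$ for every $j$. Thus
$$\mathbb E_\mu[\nu g]\ge w_0+\theta\|w\|_1\ge\theta. \qquad∎$$

### B.5 Proof of Theorem 4

On the uniform cube $\{-1,1\}^n$, let $x$ be the mean of the coordinates and put
$$\phi_j=\binom nj^{-1/2}\sum_{|T|=j}\prod_{i\in T}a_i .$$
These functions are orthonormal. Multiplying out gives
$$x\phi_j=\alpha_j\phi_{j+1}+\alpha_{j-1}\phi_{j-1},\qquad\alpha_j=\frac{\sqrt{(j+1)(n-j)}}{n}. \tag{9}$$
In particular, $\phi_0,\dots,\phi_j$ span the polynomials in $x$ of degree at most $j$. Put $\ell=\lfloor\sqrt N\rfloor$, and take $N$ large enough that $2\ell\le k$ and $k+\ell\le N$.

*Lower bound.* Take $n=N$ and $m=\lfloor k/2\rfloor$. Let $q=\ell^{-1/2}\sum_{j=m-\ell+1}^m\phi_j$. Then $q^2\in\mathcal F_k$ and $\mathbb Eq^2=1$. By (9),
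$$\theta_N:=\mathbb E[xq^2]=\frac2\ell\sum_{j=m-\ell+1}^{m-1}\alpha_j\longrightarrow\sqrt{\kappa(2-\kappa)} .$$
By symmetry, $\mathbb E[a_iq^2]=\theta_N$ for every $i$. For $g$ and $u$ as in the lower bounds of B.3, use $\nu(a)=q(u_1a_1,\dots,u_Na_N)^2$. This gives $\mathbb E[\nu g]=w_0+\theta_N\|w\|_1\ge\theta_N$.

*Upper bound.* Take $g=x$ on the $N$-cube, and let $\nu\in\mathcal F_k$ satisfy $\mathbb E|\nu|\le1$. Averaging $\nu$ over permutations of the agents preserves $\mathbb E[\nu x]$ and does not increase $\mathbb E|\nu|$. So we may assume $\nu=\psi(x)$ for a polynomial $\psi$ of degree at most $k$. With $x_j=1-2j/N$ and $\omega_j=\binom Nj2^{-N}$, we have
$$\sum_{j=0}^N\omega_j|\psi(x_j)|\le1. \tag{10}$$

We turn this $L^1$ bound into an $L^2$ bound by doubling the dimension. Let $Y$ be the mean of $2N$ uniform signs, and put $\Omega_j=\Pr(Y=x_j)=\binom{2N}{2j}4^{-N}$. In Vandermonde's identity
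$$\binom{2N}{2j}=\sum_i\binom Ni\binom N{2j-i},$$
the term $i=j$ is the largest, by log-concavity. Hence $\omega_j^2\le\Omega_j\le(N+1)\omega_j^2$.

The polynomial $\psi(Y)^2$ has degree less than $2N$, so it is orthogonal to the product of all $2N$ signs. Inputs with an even number of minus signs therefore contribute exactly half of its expectation. By (10),
$$\mathbb E\,\psi(Y)^2=2\sum_j\Omega_j\psi(x_j)^2\le2(N+1).$$

Now apply (9) with $n=2N$. On polynomials in $Y$ of degree less than $k+\ell$, multiplication by $Y$ has $L^2$ operator norm at most
$$\beta_N=2\max_{j<k+\ell}\alpha_j\longrightarrow\sqrt{\kappa(2-\kappa)} .$$
Applying this $\ell$ times gives, for every $j$,
$$\omega_j^2\,\psi(x_j)^2x_j^{2\ell}\le\mathbb E\big[Y^{2\ell}\psi(Y)^2\big]\le2(N+1)\beta_N^{2\ell}.$$

Finally, Hölder's inequality and (10) yield
$$\mathbb E[\nu x]\le\Big(\sum_j\omega_j|\psi(x_j)|\,|x_j|^\ell\Big)^{1/\ell}\le\big(\sqrt2\,(N+1)^{3/2}\big)^{1/\ell}\beta_N .$$
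The right side does not depend on $\nu$ and tends to $\sqrt{\kappa(2-\kappa)}$. ∎
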